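# Calibrating Gaussian Processes Refitted on Regions of Interest

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a Gaussian process (GP) stays calibrated when it is refitted on a subset of its observations chosen from the data, as happens when Bayesian optimization trains a local model on a region of interest (ROI). It need not. With the true prior in both of its models, BALLET can report an empty confidence interval for the optimum and incur linear regret. We then analyze two remedies. If the filter cannot see the observation noise, the outcome for half-integer Matérn kernels depends on the dimension. For $n$ sites, intervals valid under every such filter need a worst-case width of order $\sqrt{\log n}$ posterior standard deviations on the line, at least $\sqrt{n/\log n}$ in the plane, and $\sqrt n$ from dimension three on. No kernel needs more than $\sqrt n$. If instead the filter is a superlevel set with a random threshold, the price on a fixed design is bounded by an entropy integral, for every kernel.

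## 1 Introduction

Guarantees for Bayesian optimization (BO) usually start from a confidence band. If the objective is drawn from the GP prior, it lies with high probability within $\beta_t^{1/2}$ posterior standard deviations of the posterior mean, where $\beta_t$ is logarithmic in the number of candidates and rounds (Srinivas et al., 2010). Adaptive sampling does no harm, because the posterior conditions on everything that the sampler has seen.

Many practical methods condition on less. To cope with heterogeneous objectives, they select a promising region and train a GP on the observations inside it. BALLET (Zhang et al., 2023) gives this second model a role in the theory. A global GP defines the ROI, an ROI GP is fitted to the data that fall in it, and the two confidence intervals are intersected. The analysis applies the usual band to both models.

However, the discarded observations helped to decide which ones were kept, so the ROI GP is not a posterior distribution. This raises a question that, to our knowledge, has not been studied: *by how much must the intervals of a correctly specified GP be widened after its training data have been filtered?*

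**Our contribution.** We first show that BALLET's own filter can displace the ROI GP by order $\sqrt n$ standard deviations and stall the optimization (Proposition 1). The cause is that the filter sees the noise, which suggests filtering with an independent copy of the observations. Our main result is that, for half-integer Matérn kernels, this restores logarithmic $\beta_t$ for all designs and filters if and only if the domain is one-dimensional (Proposition 2). In higher dimensions the required inflation is polynomial, even on regular grids and even at a fixed noise level (Proposition 3). Finally, we show that superlevel sets of sufficiently smooth scores are safe at a random threshold (Proposition 4).

## 2 Related Work

**Local models and data removal.** Local GPs are central to trust-region BO (Eriksson et al., 2019). Wendl et al. (2026) remove observations to sharpen predictions in an ROI. De Boi and Van Soom (2026) observe empirically that such deletion, with a refitted noise level, can leave intervals too narrow. Related biases are known as preferential sampling in geostatistics (Diggle et al., 2010) and as circular analysis in neuroimaging (Kriegeskorte et al., 2009). We give rates for the effect when the model is exactly right and no hyperparameter is fitted.

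**Post-selection inference.** The closest mathematical work is that of Berk et al. (2013) on intervals valid after arbitrary variable selection. For exact observations, our inflation constant is the expected-value version of their single-coefficient PoSI constant, with the kernel matrix as Gram matrix. They obtain order $\sqrt{\log n}$ for exchangeable designs and order $\sqrt n$ for a purpose-built design, in which one column is weakly correlated with many orthogonal ones. Bachoc et al. (2018) interpolate between these rates under a restricted isometry condition.

Matérn matrices can be arbitrarily ill-conditioned, so these results give only the generic $O(\sqrt n)$ bound for them. We reduce it to $O(\sqrt{\log n})$ on the line. We also show that the worst case of Berk et al. can be emulated inside a fixed stationary kernel in three dimensions. The two remedies we study come from the same literature: splitting an observation into independent copies (Rasines and Young, 2023; Leiner et al., 2025) and randomizing the selection (Tian and Taylor, 2018).

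**Screening and splines.** Kriging predictors are known to depend mainly on nearby sites when the design is regular (Stein, 2002; Schäfer et al., 2021). A filter can destroy this regularity. On the line we use instead the classical combination of B-spline stability (de Boor, 2001) and decay of inverses of band matrices (Demko, 1977). To pass from exact to noisy data we use a determinantal identity of Mutný et al. (2020).

## 3 Gaussian Processes Refitted on Filtered Data

Let $f$ be a GP with kernel $k$, where $k(x,x)\le1$. Its mean is zero except in Proposition 1. A design $D$ is a set of $n$ sites, at which we observe $y_z=f(z)+\epsilon_z$ with independent $\epsilon_z\sim\mathcal N(0,v_z)$. Averaging $j$ evaluations of noise variance $\sigma^2$ gives $v_z=\sigma^2/j$. For strictly positive definite kernels we also allow $v_z=0$.

Write $V_S=\operatorname{diag}(v_z)_{z\in S}$. The GP fitted on $S\subseteq D$ has weights, mean and variance

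$$w_S(x)=(K_S+V_S)^{-1}k_S(x),\qquad \mu_S(x)=w_S(x)^\top y_S,\qquad \sigma_S^2(x)=k(x,x)-k_S(x)^\top w_S(x).$$

A *filter* is a rule that chooses $S$. For fixed $S$, the standardized error $(f(x)-\mu_S(x))/\sigma_S(x)$ is standard normal. We study its size when $S$ is chosen by a filter, with the convention $0/0=0$.

### 3.1 The ROI model of BALLET

Let $\tilde D$ be a set of $N$ candidates, and let $\mathrm{UCB}_S,\mathrm{LCB}_S=\mu_S\pm\beta_t^{1/2}\sigma_S$. In round $t$, BALLET computes

$$\hat X=\Big\{x\in\tilde D:\ \mathrm{UCB}_D(x)\ge\max_{x'\in\tilde D}\mathrm{LCB}_D(x')\Big\},\qquad S=D\cap\hat X. \tag{1}$$

Put $U=\min(\mathrm{UCB}_D,\mathrm{UCB}_S)$ and $L=\max(\mathrm{LCB}_D,\mathrm{LCB}_S)$. The variant BALLET-ICI queries a maximizer of $U-L$ on $\hat X$, and BALLET-RCI queries a maximizer of $\sigma_S$ on $\hat X$. Lemma 1 of Zhang et al. (2023) asserts that $[\max L,\max U]$ contains $\max f$ with probability at least $1-\delta$ when

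$$\beta_t=2\log(2N\pi_t/\delta),\qquad \textstyle\sum_t\pi_t^{-1}=1. \tag{2}$$

**Proposition 1.** *There is a universal constant $C$ with the following property. For all $\beta\ge32$ and $n\ge C\beta^2$, there are a Gaussian prior on $n+2$ candidates and a fixed initial design of $n$ evaluations, with unit noise variance, such that BALLET-ICI, run with $\beta_t=\beta$ and the true prior in both models, behaves as follows.*

*(a) With probability at least $0.98$, in every round $[\max L,\max U]$ is empty and some $x\in\hat X$ has $\mu_S(x)-f(x)\ge\frac{\sqrt n}{20}\sigma_S(x)>0$.*

*(b) With probability at least $1/4$, every point ever evaluated has regret at least $1/2$.*

**Remark 1.** For a large horizon $T$, taking $\pi_t=2T$ for $t\le T$ makes (2) constant, and Proposition 1 applies with $n=O(\log^2(T/\delta))$. The cited lemma therefore fails for the algorithm as specified, even without kernel learning.

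### 3.2 Noise-blind filtering

Call a filter *noise-blind* if $(f,S)$ is independent of the noise $\epsilon$. It may depend on $f$ in any way. This can be arranged without extra evaluations. Given an observation $y$ with noise variance $\sigma^2$, draw an independent $\zeta\sim\mathcal N(0,\sigma^2)$. The copies $y+\zeta$ and $y-\zeta$ have independent noises of variance $2\sigma^2$. Give the first to the filter and the second to the ROI model.

#### 3.2.1 Inflation constant

A noise-blind filter can exploit only the part of the error that is due to $f$. We therefore define

$$Z_S(x)=\frac{f(x)-w_S(x)^\top f_S}{\sigma_S(x)},\qquad \kappa(D,v)=\sup_x\,\mathbb E\max_{S\subseteq D}|Z_S(x)|,\qquad \kappa_n=\sup_{|D|\le n}\kappa(D,0).$$

The next lemma shows that $\kappa$ is the necessary and sufficient inflation, and that exact observations are the worst case.

**Lemma 1.** *Let $k$ be strictly positive definite and let $u>0$.*

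*(a) $\kappa(D,v)\le\kappa(D,0)\le\sqrt{n+1}$.*

*(b) For every $x$ and every noise-blind filter, $|f(x)-\mu_S(x)|/\sigma_S(x)\le\kappa(D,v)+2u$ with probability at least $1-2e^{-u^2/2}$.*

*(c) For some $x$ and some noise-blind filter, the same ratio is at least $\kappa(D,v)-1-2u$ with probability at least $1-2e^{-u^2/2}$.*

The upper bound also survives adaptive sampling.

**Corollary 1.** *Let $k$ be strictly positive definite and split every observation as above. Suppose that the queries in $\tilde D$ and the retained sets of sites $S_t$ depend only on the first copies, and that the ROI model is fitted to the second copies. With $\beta_t$ as in (2), with probability at least $1-\delta$,*

$$|f(x)-\mu_{S_t}(x)|\le\big(\kappa_N+2\beta_t^{1/2}\big)\,\sigma_{S_t}(x)\qquad\text{for all }t\ge1\text{ and }x\in\tilde D.$$

This covers BALLET-RCI with split observations and a fixed kernel, because $\sigma_S$ does not depend on the observed values.

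#### 3.2.2 Theoretical analysis

Let $k$ be the unit-variance Matérn kernel of smoothness $\nu$ on $\mathbb R^d$, whose Fourier transform $\hat k$ is proportional to $(1+|\omega|^2)^{-\nu-d/2}$. Sites and targets range over $\mathbb R^d$, so the lengthscale does not affect $\kappa_n$. From here on, $c$ and $C$ denote positive constants that depend only on $\nu$ and $d$ unless stated otherwise.

**Proposition 2 (main result).** *Let $\nu\in\{\frac12,\frac32,\frac52,\dots\}$. For all sufficiently large $n$,*

$$\begin{aligned}
c\log n&\le\kappa_n^2\le C\log n &&\text{if } d=1,\\
c\,n/\log n&\le\kappa_n^2\le n+1 &&\text{if } d=2,\\
c\,n&\le\kappa_n^2\le n+1 &&\text{if } d\ge3.
\end{aligned}$$

*The last line holds for every non-integer $\nu>0$.*

On the line, each of the $2^n$ standardized errors is a combination, with bounded $\ell_1$ norm, of polynomially many normalized divided differences. Corollary 1 then holds with a constant multiple of the usual $\beta_t^{1/2}$, however the candidates are spaced.

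To see what changes in higher dimensions, take $\nu=1/2$ and $d=3$. Spread $M$ sites over a square and put a partner at height $1/M$ above each. The vertical difference quotients have standard deviation of order $\sqrt M$ and are nearly independent. Their average is of order one, and the GP treats it as evidence about the large-scale slope across the square. A filter that keeps only the unusually high partners raises this average to order $\sqrt M$. The refitted mean then reaches order $\sqrt M$, although every retained observation is exact and $f$ has unit variance.

Neither near-duplicate sites nor exact observations are needed for polynomial growth.

**Proposition 3.** *Let $\nu$ be a half-integer, let $d\ge2$, and let $q$ be the largest odd integer smaller than $d$.*

*(a) If $D$ is a sufficiently fine regular grid of $n$ points in $[0,1]^d$, then $\kappa(D,0)^2\ge c\,n^{q/d}/\log^2n$.*

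*(b) Fix $\sigma>0$. For all large $T$, some design using at most $T$ evaluations of noise variance $\sigma^2$ has $\kappa(D,v)^2\ge c_\sigma T^{q/(2\nu+q)}/\log^2T$.*

### 3.3 Filters with a random threshold

Propositions 2 and 3 allow arbitrary subsets, whereas (1) is a superlevel set. Proposition 1 shows that this structure alone is not enough, but its threshold is finely tuned. We now randomize the threshold and allow the filter to see the noise.

Fix a design with $n$ sites and $T$ evaluations of noise variance $\sigma^2>0$, and put $\Lambda=\log(1+T/\sigma^2)$. For a closed class of scores $\mathcal G\subseteq[0,1]^D$, let $H(s)$ be the logarithm of its covering number at radius $s$ in the supremum norm. Define

$$\mathcal J(\mathcal G)=\inf_{0<a\le1}\Big\{a\sqrt n+\int_a^1\sqrt{H(s)}\,ds\Big\}.$$

**Proposition 4.** *Let $g\in\mathcal G$ depend arbitrarily on $(f,y)$. Let $\tau$ be independent and uniform on $[0,1]$, and let $S=\{z\in D:g(z)\ge\tau\}$. For every kernel and every $x$,*

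$$\mathbb E\,\frac{|f(x)-\mu_S(x)|}{\sigma_S(x)}\le1+C\sqrt\Lambda\,\big(1+\mathcal J(\mathcal G)\big),$$

*where $C$ is universal. Conversely, for $k\equiv1$ and $v\equiv1$, some choice of $g$ makes the left side at least $(n+1)^{-1/2}\,\mathbb E\max_{g\in\mathcal G}\langle g,\epsilon\rangle$.*

The worst-case price over kernels thus lies between the Gaussian complexity of the scores and, up to the factor $\sqrt\Lambda$, the entropy bound of Dudley (1967) on that complexity. For the filter (1) we obtain the following.

**Corollary 2.** *Let $k$ be Matérn with $\nu>\alpha>d/2$, and fix $D\subseteq\tilde D\subset[0,1]^d$. Lower the threshold in (1) by an independent amount uniform on $[0,\Delta]$, where $0<\Delta\le1$. For each $x$, with probability at least $1-\delta$,*

$$|f(x)-\mu_S(x)|\le C_{\nu,d,\alpha}\,\delta^{-2}\,\Delta^{-d/(2\alpha)}\sqrt{1+\Lambda}\;\sigma_S(x).$$

For Matérn-5/2 in three dimensions, for example, arbitrary noise-blind filters can cost order $\sqrt n$. The randomized ROI costs $O(\sqrt{\log T})$ for fixed $\Delta$, $\delta$ and $\sigma$.

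## 4 Conclusion

A GP refitted on an ROI does not inherit the calibration of the posterior, and the discrepancy can stop an optimizer from making progress. For half-integer Matérn priors, hiding the noise from the filter repairs this on the line. From dimension three on, the worst case remains as bad as for any Gaussian prior. A logarithmic guarantee in several dimensions must therefore use further structure, and smooth scores with a random threshold provide one such structure.

## Appendix A. Proofs

We use Gaussian concentration in two forms (Boucheron et al., 2013). An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\ell u$ in a given direction with probability at most $e^{-u^2/2}$. The expected maximum of $M$ such functions exceeds their largest mean by at most $\ell\sqrt{2\log M}$.

### A.1 Proof of Proposition 1

**The instance.** Put $\eta^2=3/\sqrt n$, and take $C$ large enough that $\eta\sqrt\beta\le1/200$. Inequalities below that need $n$ large are ensured by increasing $C$.

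Let $\theta,g_1,\dots,g_n$ be independent standard normal variables. The candidates are $a,o,z_1,\dots,z_n$, with

$$f(a)=\theta,\qquad f(z_i)=\theta/\sqrt n+\eta g_i,\qquad f(o)=\lambda.$$

Each $z_i$ is observed once, giving $y_i$. The constant $\lambda$ is defined as $\sqrt\beta\,\sigma_D(z_i)$, which depends neither on $i$ nor on the data. Conditioning also on $\theta$ gives $\sigma_D^2(z_i)\ge\eta^2/2$, and the prior standard deviation of $f(z_i)$ is at most $2\eta$. Hence $4\eta\le\lambda\le0.01$.

For $S\subseteq D$ and $z_i\in S$, Gaussian conditioning gives

$$\mu_S(a)=\frac{\sum_{z_l\in S}y_l}{\sqrt n\,(1+\eta^2+|S|/n)},\qquad \mu_S(z_i)=\frac{\eta^2y_i+\mu_S(a)/\sqrt n}{1+\eta^2}. \tag{3}$$

It also gives $\sigma_D^2(a)=(1+\eta^2)/(2+\eta^2)\in[\frac12,1]$.

Let $\mathcal E$ be the event that

- $|\theta|\le3$ and $|\mu_D(a)|\le3$;
- $|y_i|,|g_i|\le\log n$ for all $i$;
- $\sum_iy_i\mathbf 1\{y_i\ge b\}\ge n/5$ for both $b=1$ and $b=-1$.

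The first condition fails with probability below $0.006$. The second has probability tending to one. So does the third, by Chebyshev's inequality given $\theta$, because $\mathbb E[X\mathbf 1\{X\ge\pm1\}]>0.24$ for standard normal $X$. Thus $\mathbb P[\mathcal E]\ge0.99$.

The sum in the third condition is nondecreasing in $b$ for $b\le0$ and nonincreasing for $b\ge0$. On $\mathcal E$ it is therefore at least $n/5$ for every $b\in[-1,1]$. We work on $\mathcal E$ from now on.

**The ROI.** By (3),

$$\mu_D(z_i)=\frac{\eta^2}{1+\eta^2}\Big(y_i+\frac{\mu_D(a)}3\Big)\le\eta\le\lambda.$$

So $\mathrm{LCB}_D(z_i)\le0$ and $\mathrm{UCB}_D(z_i)=\mu_D(z_i)+\lambda\le0.02$. Since $\beta\ge32$, we have $\mathrm{LCB}_D(a)\le-1$ and $1\le\mathrm{UCB}_D(a)\le3+\sqrt\beta$. The threshold in (1) is therefore $\lambda$. The ROI consists of $a$, $o$ and $S=\{z_i:y_i\ge-\mu_D(a)/3\}$.

**The ROI model.** The cutoff defining $S$ lies in $[-1,1]$. Hence (3) gives $\mu_S(a)\ge\sqrt n/15$, and $\mu_S(z_i)\ge1/20$ for $z_i\in S$. It follows that

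$$\mathrm{LCB}_S(z_i)\ge0.04>\mathrm{UCB}_D(z_i)\quad(z_i\in S),\qquad \mathrm{LCB}_S(a)\ge\frac{\sqrt n}{15}-\sqrt\beta>3+\sqrt\beta\ge\max\mathrm{UCB}_D.$$

This proves (a) in the first round, with $x=a$.

The acquisition function is zero at $o$ and negative elsewhere in the ROI, so the algorithm queries $o$. Since $f(o)$ is deterministic, neither model changes, and the same round repeats forever. All evaluated points have value at most $0.01$, while $\mathbb P[\theta\ge0.52]>0.3$. This proves (b). ∎

The example does not rely on assigning negative widths to empty intervals. For a finite horizon, give $f(o)$ a small independent variance. Both models agree at $o$, so its width is positive. With probability tending to one as this variance tends to zero, the ROI is unchanged throughout.

### A.2 Proof of Lemma 1 and Corollary 1

Differentiate the polynomial identity $\det(K_S+V_S)=\sum_{A\subseteq S}\det K_A\prod_{z\in S\setminus A}v_z$ with respect to the entries of $K_S$. This gives the identity of Mutný et al. (2020), here with unequal noise levels:

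$$(K_S+V_S)^{-1}=\sum_{A\subseteq S}p_AK_A^{-1},\qquad p_A=\frac{\det K_A\prod_{z\in S\setminus A}v_z}{\det(K_S+V_S)}.$$

Each $K_A^{-1}$ is padded with zeros, and $p$ is a probability distribution. Mark quantities for exact observations with a superscript $0$, and drop the argument $x$. Then $w_S=\sum_Ap_Aw_A^0$, so

$$\sigma_S^2=\sum_Ap_A(\sigma^0_A)^2,\qquad \sigma_SZ_S=\sum_Ap_A\sigma_A^0Z_A^0.$$

By the Cauchy–Schwarz inequality, for every realization of $f$,

$$|Z_S|\le\max_{A\subseteq S}|Z_A^0|. \tag{4}$$

The nonzero $Z_A^0$ are unit vectors in a Gaussian space of dimension at most $n+1$. Their expected largest absolute value is thus at most $\sqrt{n+1}$, which proves (a).

The standardized error equals $Z_S-w_S^\top\epsilon_S/\sigma_S$. For fixed $S$ the two terms are independent, and each has variance at most one. So $\max_S|Z_S|$ is a 1-Lipschitz function of a standard Gaussian vector. For a noise-blind filter, the second term is centered Gaussian with variance at most one given $(f,S)$. Its absolute value exceeds $u$ with probability at most $e^{-u^2/2}$.

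Upper concentration now gives (b). For (c), take an $x$ within $1$ of the supremum defining $\kappa(D,v)$, let $S$ maximize $|Z_S(x)|$, and use lower concentration.

For Corollary 1, fix $t$ and $x$. By (4), the first term is at most $\max_{A\subseteq\tilde D}|Z_A^0(x)|$ in absolute value, whatever the design. Given $f$ and the first copies, the sites, the replicate counts and $S_t$ are fixed, so the second term is bounded as before. The failure probability is at most $2e^{-\beta_t/2}=\delta/(N\pi_t)$. Sum over $t$ and $x$. ∎

### A.3 Proof of Proposition 2 for $d=1$

**Lower bound.** Fix $x$. By continuity and strict positive definiteness, we can choose sites successively so that $S_i=\{z_1,\dots,z_i\}$ satisfies $0<\sigma_{S_i}(x)\le\sigma_{S_{i-1}}(x)/2$. For $i<l$, the standard normal variables $Z_{S_i}$ and $Z_{S_l}$ have correlation $\sigma_{S_l}/\sigma_{S_i}\le1/2$. Sudakov's minoration gives $\mathbb E\max_iZ_{S_i}\ge c\sqrt{\log n}$.

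**Reduction to splines.** Put $m=\nu+\frac12$. The spectral density is proportional to $(1+\omega^2)^{-m}$. Up to a constant factor, we may therefore represent the process as

$$e^tf(t)=\int_{-\infty}^t(t-s)^{m-1}e^s\,dW(s),$$

where $W$ is a two-sided Brownian motion. Multiplying each $f(t)$ by a positive number does not change $Z_S(x)$. So we identify $f(t)$ with $h_t(s)=(t-s)_+^{m-1}$ in $L^2(e^{2s}ds)$.

Fix $D$ and $x$, and restrict the measure to $s>b$, where $b<\min(D\cup\{x\})$. As $b\to-\infty$, the Gram matrix of the $h_t$ converges to a nonsingular limit. It is thus enough to prove a bound that is uniform in $b$. Write $\|\cdot\|$ for the norm of $L^2((b,\infty),e^{2s}ds)$.

If $x\in S$, then $Z_S=0$. Otherwise list $S\cup\{x\}$ as $t_1<\dots<t_p$. Set $t_{1-m}=\dots=t_0=b$, and append arbitrary further knots to the right of $t_p$. Let

$$B_i(s)=(t_i-t_{i-m})\,[t_{i-m},\dots,t_i](\cdot-s)_+^{m-1}$$

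be the B-splines of order $m$, where the brackets denote a divided difference. Each $B_i$ is nonnegative and supported on $[t_{i-m},t_i]$, so almost every point lies in at most $m$ supports.

For $s>b$, the knots at $b$ contribute no terms to the divided difference. Hence $B_i$ is a linear combination of the $h_{t_l}$ with $\max(1,i-m)\le l\le i$, and the coefficient of $h_{t_i}$ is nonzero. It follows that $B_1,\dots,B_p$ is a basis of the span of $h_{t_1},\dots,h_{t_p}$.

We use Marsden's identity (de Boor, 2001, Chapter IX). For $l\ge1$, $s\in(t_{l-1},t_l)$ and every real $y$,

$$(y-s)^{m-1}=\sum_{i=l}^{l+m-1}\Psi_i(y)B_i(s),\qquad \Psi_i(y)=\prod_{u=i-m+1}^{i-1}(y-t_u). \tag{5}$$

In particular, these $m$ B-splines form a basis of the polynomials of degree below $m$ on that interval. The next lemma is an exponentially weighted version of de Boor's stability theorem.

**Lemma 2.** *If $g=\sum_{i=1}^pa_iB_i$, then $\sum_ia_i^2\|B_i\|^2\le C\|g\|^2$, where $C$ depends only on $m$.*

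*Proof.* Fix $i$, and put $\ell=\min(1,t_i-t_{i-m})$ and $y=t_i+\ell$.

The spline $B_i$ does not depend on later knots. To bound it, apply (5) with $t_{i+1},\dots,t_{i+m-1}$ all moved to $t_i$. Every term is then nonnegative, so $\Psi_i(y)B_i(s)\le(y-s)^{m-1}$ for $s<t_i$. Consequently,

$$\Psi_i(y)^2\|B_i\|^2\le e^{2t_i}\int_0^{t_i-t_{i-m}}(\ell+u)^{2m-2}e^{-2u}\,du\le Ce^{2t_i}\ell^{2m-1}. \tag{6}$$

The interval $(t_i-\ell,t_i)$ contains a knot-free open interval $I_i$ of length $\ell/m$. Choose $m$ distinct points $y_1,\dots,y_m$ at fixed relative positions in $I_i$. On $I_i$ we can write $g(s)=\sum_u\alpha_u(y_u-s)^{m-1}$. Scaling and equivalence of norms on polynomials give

$$\sum_u|\alpha_u|\le C\ell^{1/2-m}\|g\|_{L^2(I_i,ds)}\le C\ell^{1/2-m}e^{-t_i}\|g\mathbf 1_{I_i}\|.$$

By (5), $a_i=\sum_u\alpha_u\Psi_i(y_u)$. For each knot $t\le t_i$ we have $|y_u-t|\le y-t$, so $|\Psi_i(y_u)|\le\Psi_i(y)$. Together with (6), this gives $|a_i|\,\|B_i\|\le C\|g\mathbf 1_{I_i}\|$. Square and sum over $i$, using that $I_i$ lies in the support of $B_i$. ∎

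**Upper bound.** Let $\xi_i=B_i/\|B_i\|$, and let $\Gamma$ be the Gram matrix of $\xi_1,\dots,\xi_p$. Lemma 2 and the bounded overlap of the supports give $c_0I\preceq\Gamma\preceq mI$, where $c_0>0$ depends only on $m$. Moreover, $\Gamma_{il}=0$ for $|i-l|\ge m$.

The variable $Z_S$ is a unit vector $\sum_ia_i\xi_i$ that is orthogonal to $h_t$ for all $t\in S$. The vector $e=\Gamma a$ has entries $\langle Z_S,\xi_i\rangle\in[-1,1]$. These vanish unless $x$ is a knot of $B_i$, so $e$ is supported on at most $m+1$ consecutive indices. Expand

$$a=\frac1m\sum_{u\ge0}(I-\Gamma/m)^ue.$$

The $u$-th summand has at most $(m+1)(2u+1)$ nonzero entries and Euclidean norm at most $(1-c_0/m)^u\sqrt{m+1}$. Therefore $\|a\|_1\le C$, and $|Z_S|\le C\max_i|\xi_i|$ as random variables.

Each $\xi_i$ is determined by its knots other than $b$, which form a nonempty subset of $D\cup\{x\}$ of size at most $m+1$. As $S$ varies, at most $(n+1)^{m+1}$ different standard normal variables $\xi_i$ occur. Hence

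$$\mathbb E\max_S|Z_S|\le C\sqrt{2\log\big(2(n+1)^{m+1}\big)}.\qquad∎$$

### A.4 Proof of Proposition 2 for $d\ge2$ and of Proposition 3

Both follow from one construction.

**Lemma 3.** *Let $\nu>0$ be non-integer, and let $0<q\le d-1$ be such that $j=\nu+q/2$ is an integer. For a large integer $R$, put $\ell=\log R$ if $q=d-1$ and $\ell=1$ otherwise. There is a design $D\subseteq\{0,\frac1R,\dots,1\}^d$ with $|D|\le(j+1)R^q/\ell$ such that*

$$\kappa(D,v)\ge cR^{q/2}/\ell$$

*for every constant noise variance $v\in[0,R^{-2\nu}]$.*

*Proof.* Put $r=1/R$, $L=\lfloor(R^q/\ell)^{1/(d-1)}\rfloor\le R$ and $\rho=r\lfloor R/L\rfloor\in[\frac1{2L},\frac1L]$. Let $z_1,\dots,z_M$ be the points of $\rho\{1,\dots,L\}^{d-1}\times\{0\}$, so that $cR^q/\ell\le M\le R^q/\ell$. Summing over concentric shells gives

$$r^q\sum_{i'\ne i}|z_i-z_{i'}|^{-q}\le Cr^qL^q\sum_{u=1}^Lu^{d-2-q}\le Cr^qM\ell\le C. \tag{7}$$

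Let $e_d$ be the last coordinate vector. The design is $D=Q\cup P$, where

$$Q=\{z_i+lre_d:\ i\le M,\ 0\le l<j\},\qquad P=\{p_i=z_i+jre_d:\ i\le M\}.$$

The filter will keep all of $Q$ and part of $P$.

*Step 1: the sites in $P$ are well conditioned given $Q$.* Let $G=r^{-2\nu}\operatorname{Cov}(y_P\mid y_Q)$. We claim that

$$c_1I\preceq G\preceq C_1I. \tag{8}$$

Take a smooth function $\vartheta$ supported in the open unit ball, with $\vartheta(0)=1$. Since $\hat\vartheta$ decays rapidly and $r\le1$, we have $r^d|\hat\vartheta(r\omega)|\le Cr^{-2\nu}\hat k(\omega)$. The sites are $r$-separated, so Fourier inversion gives, for every $a\in\mathbb R^D$,

$$|a|^2=\sum_{z,z'}a_za_{z'}\vartheta\Big(\frac{z-z'}r\Big)\le Cr^{-2\nu}a^\top K_Da. \tag{9}$$

This implies the lower bound in (8).

For the upper bound, consider the finite differences $X_i=\sum_{l=0}^j(-1)^{j-l}\binom jl\,y_{z_i+lre_d}$. Each equals $y_{p_i}$ plus a linear function of $y_Q$, so $G\preceq r^{-2\nu}\operatorname{Cov}(X)$. Apart from the diagonal noise term $\binom{2j}jv$, the covariance of $X_i$ and $X_{i'}$ is, up to sign, the central difference of $k$ of order $2j$ and step $re_d$ at $z_i-z_{i'}$.

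For non-integer $\nu$, the series of the modified Bessel function gives $k(x)=F_0(|x|^2)+|x|^{2\nu}F_1(|x|^2)$ with $F_0,F_1$ entire. Hence $\operatorname{Var}X_i\le Cr^{2\nu}$. It also follows that $|\partial_d^{2j}k(x)|\le C|x|^{-q}$ for $0<|x|\le d+1$. Since $z_i-z_{i'}$ is orthogonal to $e_d$,

$$|\operatorname{Cov}(X_i,X_{i'})|\le Cr^{2\nu+q}|z_i-z_{i'}|^{-q}\qquad(i\ne i').$$

By (7), the absolute row sums of $r^{-2\nu}\operatorname{Cov}(X)$ are bounded. This proves (8).

*Step 2: the filter.* Define

$$\zeta=r^{-\nu}\big(f_P-K_{PQ}(K_Q+vI)^{-1}f_Q\big).$$

By (9), $\operatorname{Var}\zeta_i\ge c_1$, and also $\operatorname{Var}\zeta_i\le G_{ii}\le C_1$. Put

$$b=C_1\big(1+\sqrt{C_1}/c_1\big),\qquad A=\{i:\zeta_i\ge b\},\qquad S=Q\cup\{p_i:i\in A\}.$$

This filter depends only on $f$, and $\mathbb E|A|\ge cM$. By (8),

$$\mathbf 1^\top G_A^{-1}\zeta_A\ge\frac{b|A|}{C_1}-\frac{\sqrt{|A|}\;|\zeta_A-b\mathbf 1|}{c_1}.$$

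Given $\zeta_i\ge b$, the density of $\zeta_i-b$ is the density of $|\zeta_i|$ times a decreasing function. Its second moment is therefore at most $C_1$, and $\mathbb E|\zeta_A-b\mathbf 1|^2\le C_1\mathbb E|A|$. The Cauchy–Schwarz inequality and the choice of $b$ give

$$\mathbb E\big[\mathbf 1^\top G_A^{-1}\zeta_A\big]\ge\mathbb E|A|\ge cM. \tag{10}$$

*Step 3: the target.* Fix a smooth, compactly supported $\chi$ equal to one on $[0,1]^d$, and let

$$\varphi(x)=\chi(x)\prod_{l=0}^{j-1}(x_d-lr).$$

Then $\varphi=0$ on $Q$ and $\varphi=j!\,r^j$ on $P$. Define the Schwartz function $\psi$ by $\hat\psi=\hat\varphi/\hat k$, so that $\varphi=k*\psi$. Since $\varphi$ is a combination of the fixed functions $\chi x_d^l$ with bounded coefficients, $\|\psi\|_{L^1}\le C$ uniformly in $r$.

Write $\bar\mu(x)=w_S(x)^\top f_S$. Block inversion of $K_S+vI$ gives

$$\int\psi(x)\bar\mu(x)\,dx=\varphi_S^\top(K_S+vI)^{-1}f_S=j!\,r^{q/2}\,\mathbf 1^\top G_A^{-1}\zeta_A.$$

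By (10), some deterministic $x$ satisfies $\mathbb E|\bar\mu(x)|\ge cMr^{q/2}\ge cR^{q/2}/\ell$. Since $\sigma_S(x)\le1$ and $\mathbb E|f(x)|\le1$, we obtain $\kappa(D,v)\ge cR^{q/2}/\ell-1$. The last term is absorbed for large $R$. ∎

**Proposition 2.** The upper bounds are Lemma 1(a). For $d\ge3$, use $q=2(\lceil\nu\rceil-\nu)<d-1$ and $R=\lfloor(cn)^{1/q}\rfloor$ with $c$ small. For $d=2$ and half-integer $\nu$, use $q=1$ and $R=\lfloor cn\log n\rfloor$. In both cases $|D|\le n$, and Lemma 3 with $v=0$ gives the stated bound.

**Proposition 3.** Part (a) follows with $n=(R+1)^d$, because $\kappa(D,0)$ is monotone in $D$. For (b), evaluate each site $\lceil\sigma^2R^{2\nu}\rceil$ times, with $R=\lfloor c_\sigma T^{1/(2\nu+q)}\rfloor$. For small $c_\sigma$, this uses at most $T$ evaluations. ∎

### A.5 Proof of Proposition 4 and Corollary 2

We chain from the global posterior to the ROI model through nested superlevel sets. Assume $k(x,x)>0$, drop the argument $x$, and write $y=(K_D+V_D)^{1/2}W$ with $W$ standard normal in $\mathbb R^n$.

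**One link.** For fixed functions $h\le h'\le h+s$ on $D$, define

$$Y_{h,h'}(\tau)=\frac{\mu_{\{h'\ge\tau\}}-\mu_{\{h\ge\tau\}}}{\big(\sigma^2_{\{h\ge\tau\}}-\sigma^2_{\{h'\ge\tau\}}\big)^{1/2}}=\langle e_\tau,W\rangle.$$

This is a standardized martingale increment, so $e_\tau$ is a unit vector or zero. If $\tau'\ge\tau+s$, then $\{h'\ge\tau'\}\subseteq\{h\ge\tau\}$, and therefore $e_{\tau'}\perp e_\tau$. Apply Bessel's inequality along each progression $\tau,\tau+s,\tau+2s,\dots$ and integrate over its starting point. This gives

$$\int_0^1\langle e_\tau,w\rangle^2d\tau\le s|w|^2\qquad\text{for all }w\in\mathbb R^n. \tag{11}$$

Thus $\|Y_{h,h'}\|_{L^2[0,1]}$ is a $\sqrt s$-Lipschitz function of $W$ with mean at most one.

Now suppose that $g\le h\le h'\le g+s$. The function $F(\tau)=\sigma^2_{\{g\ge\tau\}}$ is nondecreasing on $\mathbb R$, and $F(\infty)/F(-\infty)=k(x,x)/\sigma_D^2\le e^\Lambda$. The last inequality holds because the posterior precision in feature space has norm at most $1+T/\sigma^2$. Both variances in the definition of $Y_{h,h'}(\tau)$ lie in $[F(\tau-s),F(\tau)]$, so

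$$\int_0^1\frac{\sigma^2_{\{h\ge\tau\}}-\sigma^2_{\{h'\ge\tau\}}}{F(\tau)}\,d\tau\le\int_{\mathbb R}\log\frac{F(\tau)}{F(\tau-s)}\,d\tau\le s\Lambda.$$

By the Cauchy–Schwarz inequality,

$$\int_0^1\frac{|\mu_{\{h'\ge\tau\}}-\mu_{\{h\ge\tau\}}|}{\sigma_{\{g\ge\tau\}}}\,d\tau\le\sqrt{s\Lambda}\;\|Y_{h,h'}\|_{L^2[0,1]}. \tag{12}$$

Inequalities (11) and (12) are deterministic, so they also hold for data-dependent $g,h,h'$.

**The chain.** Let $s_i=2^{-i}$. Let $g_i$ be $3s_i$ plus the element nearest to $g$ in a fixed minimal $s_i$-net of $\mathcal G$. Then $g+2s_i\le g_i\le g+4s_i$. Hence $g\le g_i\le g_{i-1}\le g+8s_i$, and $\{g_0\ge\tau\}=D$ for all $\tau\le1$.

The pair $(g_i,g_{i-1})$ takes at most $e^{2H(s_i)}$ values. Gaussian concentration gives

$$\mathbb E\|Y_{g_i,g_{i-1}}\|_{L^2[0,1]}\le1+\sqrt{32\,s_iH(s_i)}.$$

Stop the chain at level $p$. For the last link, (11) gives $\mathbb E\|Y_{g,g_p}\|_{L^2[0,1]}\le\sqrt{4s_pn}$. Summing (12) over the links,

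$$\mathbb E\,\frac{|\mu_D-\mu_S|}{\sigma_S}\le C\sqrt\Lambda\,\Big(1+\sum_{i=1}^ps_i\sqrt{H(s_i)}+s_p\sqrt n\Big).$$

Given $a$, take the least $p\ge0$ with $s_p<4a$. The sum is then at most $2\int_a^1\sqrt{H(s)}\,ds$. Finally, $\mathbb E[|f(x)-\mu_D|/\sigma_S]\le1$ because $\sigma_S\ge\sigma_D$. This proves the upper bound.

**The converse.** If $k\equiv1$ and $v\equiv1$, then $f$ is a constant $\theta\sim\mathcal N(0,1)$, and

$$\frac{|f(x)-\mu_S|}{\sigma_S}=\frac{|\sum_{z\in S}\epsilon_z-\theta|}{\sqrt{1+|S|}}\ge\frac{\sum_{z\in S}\epsilon_z-\theta}{\sqrt{n+1}}.$$

Averaging over $\tau$ turns the sum into $\langle g,\epsilon\rangle$. Choose $g\in\mathcal G$ to maximize it. ∎

**Corollary 2.** We use two standard facts about the Hölder space $C^\alpha[0,1]^d$. For $\alpha<\nu$, the Matérn process has paths in this space (van der Vaart and van Zanten, 2011), so $b_0=\mathbb E\|f\|_{C^\alpha}$ is finite by Fernique's theorem. The ball of radius $b$ has supremum-norm entropy at most $C(b/s)^{d/\alpha}$ at scale $s$ (Kolmogorov and Tikhomirov, 1959).

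Put $b=2b_0/\delta$. By Jensen's and Markov's inequalities, $\|\mu_D\|_{C^\alpha}\le b$ with probability at least $1-\delta/2$. For $h$ in the ball of radius $b$, let $g_h$ be the following function on $D$, clipped to $[0,1]$:

$$1+\Delta^{-1}\Big(h+\beta_t^{1/2}\sigma_D-\max_{\tilde D}\big(h-\beta_t^{1/2}\sigma_D\big)\Big).$$

The map $h\mapsto g_h$ is $(2/\Delta)$-Lipschitz in the supremum norm. Since $\alpha>d/2$, the closure $\mathcal G$ of its image has $\mathcal J(\mathcal G)\le C(b/\Delta)^{d/(2\alpha)}\le C\delta^{-1}\Delta^{-d/(2\alpha)}$.

Use the score $g_{\mu_D}$ when $\mu_D$ lies in the ball, and any fixed score otherwise. In the first case, $\{g\ge\tau\}$ is exactly the set retained by (1) with its threshold lowered by $\Delta(1-\tau)$. Proposition 4 and Markov's inequality at level $\delta/2$ finish the proof. ∎

## Appendix B. Discussions

### B.1 Limitation and Future Work

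- In the plane, the two bounds on $\kappa_n^2$ differ by a factor of $\log n$. On the line, the upper bound is proved only for half-integer $\nu$. We do not determine $\kappa_n$ for the squared exponential kernel.
- The Matérn lower bounds concern the worst noise-blind filter and the worst target in $\mathbb R^d$. They do not assert that the filter (1) attains them.
- Proposition 1 uses BALLET's own filter, but with a constructed prior and a constant $\beta_t$. It says nothing against the algorithm's reported empirical performance.
- Proposition 4 and Corollary 2 concern a fixed design and a fixed target. A simultaneous version under adaptive sampling would be needed to turn them into a regret bound, and remains open.
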